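\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CH}{\mathcal H}
\newcommand{\CB}{\mathscr B}
\newcommand{\CA}{\mathscr A}
\newcommand{\CT}{\mathcal T}
\newcommand{\CR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Time-Uniform Convergence of Newton's Method\\ for Wide Neural Networks, up to the Mean-Field Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a one-hidden-layer neural network with $N$ neurons and output scaling $N^{-\beta}$, trained by the regularized Newton method with the full Hessian. For $1/2<\beta<1$, Riedl, Spiliopoulos and Sirignano showed that, over a fixed number of steps, it follows a linear recursion driven by the Newton neural tangent kernel. Under the same assumptions, we prove an approximation that holds for all steps at once. The error is $O(N^{1/2-\beta}+N^{\beta-1}/\lambda)$, where $\lambda$ is the least eigenvalue of the neural tangent kernel, and both terms are optimal. For symmetric output weights and a smooth activation, the second term improves to order $N^{-2(1-\beta)}$, which is again optimal. We then treat the mean-field scaling $\beta=1$, where the limit is nonlinear. Under a saturation condition, satisfied for example by $\tanh$ with Student-$t$ hidden weights, distinct inputs and arbitrary labels, the limit reaches zero loss and the network tracks it for all time at the optimal rate $N^{-1/2}$. In both regimes a network of fixed width converges to a global minimizer. The convergence is quadratic for full steps with regularization proportional to the residual.
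\end{abstract}

\section{Introduction}

Gradient descent on wide neural networks (NNs) is well understood in the kernel regime, where a single large width serves for the whole of training \cite{JGH,DZPS,COB}. Much less is known about Newton's method, whose Hessian is in general indefinite. Riedl, Spiliopoulos and Sirignano \cite{RSS} identified its infinite-width limit. Their approximation covers a number of steps fixed in advance, so it does not decide whether any one network reaches zero loss. This paper gives an approximation valid for all steps, finds its exact order, and extends it to the mean-field scaling.

We study the NN
\begin{equation}\label{eq:NN}
f^N_{\bth}(x)=\frac1{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i),\qquad \beta\in(1/2,1],
\end{equation}
whose neurons $\theta^i=(c^i,w^i,\eta^i)\in\R^{d+2}$ are initially i.i.d.\ with law $\mu_0$. Given data $(x^m,y^m)_{m=1}^M$, the loss is $\mathcal L^N(\bth)=\frac1{2M}\sum_m(y^m-f^N_{\bth}(x^m))^2$. Write $f_k^N\in\R^M$ for the training outputs after $k$ steps, $r_k=y-f_k^N$ for the residual, and $\|a\|^2=\frac1M\sum_m a_m^2$. The regularized Newton method is
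\begin{equation}\label{eq:newton}
\bth_{k+1}=\bth_k+\alpha\mathbf z_k,\qquad
\Big(\frac{\gamma_k}{N^{2\beta-1}}I+\nabla^2\mathcal L^N(\bth_k)\Big)\mathbf z_k=-\nabla\mathcal L^N(\bth_k),
\end{equation}
with $\mathbf z_k=0$ if the system is singular. We take
\begin{equation}\label{eq:rule}
\gamma_k=\max\{\gamma,\ \kappa N^{\beta-1}\|r_k\|\},\qquad \gamma\ge0,\quad\kappa>0.
\end{equation}
The residual norm is nonincreasing in all our theorems. Hence \eqref{eq:rule} is exactly the constant rule $\gamma_k=\gamma$ of \cite{RSS} whenever $\gamma\ge\kappa N^{\beta-1}\|r_0\|$. A lower bound on $\gamma$ of this order is also assumed there. Rule \eqref{eq:rule} allows smaller values too, including $\gamma=0$.

Let $B^*$ be the limiting neural tangent kernel (NTK), with least eigenvalue $\lambda$. For $\beta<1$, the limit found in \cite{RSS} is
\begin{equation}\label{eq:limit}
f^*_{k+1}=f_k^*+\alpha\CB^*(y-f_k^*),\qquad f_0^*=0,\qquad \CB^*=B^*(\gamma+B^*)^{-1},
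\end{equation}
where $\CB^*$ is the Newton neural tangent kernel (NNTK). By \cite[Theorem~7]{RSS}, for $K<\infty$, $\gamma>0$ and large $N$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:old}
\max_{k\le K}\|f_k^N-f_k^*\|\le\frac{C_K}{\delta}\Big(\frac1{N^{\beta-1/2}}+\frac1{N^{1-\beta}}+\frac{\log(2M)}{N^{1/2}}\Big).
\end{equation}
The constant produced by the proof grows at least exponentially in $K$, and the required width also grows with $K$.

\paragraph{Contributions.} We strengthen \eqref{eq:old} as follows.
\begin{itemize}[leftmargin=20pt,itemsep=1pt]
\item \emph{Time-uniform limit.} Theorem~\ref{thm:main}(a) replaces the right-hand side of \eqref{eq:old} by
\[
C\Big(\frac{\sqrt{\log(1/\delta)}}{N^{\beta-1/2}}+\frac{\tau}{N^{1-\beta}}\Big),\qquad \tau=\min\Big\{\frac{1+\alpha K}{\gamma},\frac1\lambda\Big\}.
\]
The values $K=\infty$ and $\gamma=0$ are allowed. For $\alpha\le1$, the constant $C$ is independent of $K,M,d,\gamma$ and $\lambda$.
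\item \emph{Sharp rates.} Neither term can be improved in general, and this includes the factor $\tau$. If $\E c^3=0$ and $\sigma''$ is Lipschitz, the second exponent doubles, and the doubled exponent is optimal (Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:sharp}). The best rate over $\beta$ then improves from $N^{-1/4}$ to $N^{-1/3}$.
\item \emph{Mean-field scaling.} We derive a nonlinear limit that covers $\beta=1$. Under a saturation condition, it converges to zero loss (Theorem~\ref{thm:mflimit}). It approximates the NN for all time with error $O(N^{1/2-\beta})$, above a width threshold that does not depend on $\beta$ (Theorem~\ref{thm:mf}).
\item \emph{Global and quadratic convergence at fixed width.} In both regimes the parameters converge to a global minimizer. The residual converges linearly, and quadratically if $\gamma=0$ and $\alpha=1$ (Theorem~\ref{thm:fixed}). Adaptive regularization and a quadratic rate are not covered in \cite{RSS}, as its concluding section points out.
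\end{itemize}

\paragraph{Organization of the paper.}
Sections~\ref{sec:ass} and~\ref{sec:evol} give the assumptions and rewrite Newton's method as a recursion on measures. Section~\ref{sec:limit} treats the mean-field limit, Section~\ref{sec:approx} the approximation theorems, and Section~\ref{sec:fixed} convergence at fixed width. Section~\ref{sec:concl} discusses limitations. The proofs are in Appendix~\ref{app}.

\paragraph{Related works.}
We group the closest results by method and indicate which ideas we borrow.

\textit{Newton's method.}
The model, the scaling of the regularizer, the NNTK and the neuron-wise formula for the step come from \cite{RSS}. The sequel \cite{RSS2} treats physics-informed NNs, again with $\beta<1$ and a fixed horizon. Rathore et al.\ \cite{RLFLU} prove linear convergence of a damped Newton phase started near a minimizer. Regularizing in proportion to the residual or the gradient is a classical way to obtain local quadratic convergence at singular solutions \cite{FY,LFQY}.

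\textit{Gauss--Newton and natural gradient methods.}
These omit the indefinite part of the Hessian. In the kernel regime, convergence at fixed width is known with linear \cite{ZMG,Cayci} and quadratic \cite{Cai} rates. In the mean-field scaling, Arbel et al.\ \cite{AMW} prove convergence of the continuous-time flow when the output layer is nearly optimal at the start.

\textit{First-order methods in the kernel regime.}
Bounding the path length by the decrease of the residual is an idea of Oymak and Soltanolkotabi \cite{OS}. Boix-Adser\`a and Littwin \cite{BL} obtained the tight, linear dependence on the horizon for gradient flow, and Theorem~\ref{thm:main}(a) contains a Newton counterpart of their result. Expansions in powers of $N^{\beta-1}$ for stochastic gradient descent appear in \cite{YS}. That the first kernel correction vanishes under Gaussian initialization is observed in \cite{BP}.

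\textit{First-order methods in the mean-field regime.}
The general optimality theorems of \cite{CB,PPP} assume that the flow converges. Glasgow and Bruna \cite{GB} obtain time-uniform approximation assuming a decay rate for the limiting loss. Letting part of the model keep the kernel nondegenerate during feature learning is also the strategy of \cite{Caron}, where it is achieved through unequal node scalings. Our particle comparison uses the standard synchronous coupling \cite{Sz}.

\paragraph{Notation.}
Let $\CH$ be $\R^M$ with $\ip{a}{a'}=\frac1M\sum_m a_ma'_m$. The Euclidean norm is $|\cdot|$, operators carry the operator norm, and scalars also stand for multiples of the identity. We write $\theta=(c,v)$, $v=(w,\eta)$, $\bar x^m=(x^m,1)$, and
\[
\eps=N^{\beta-1},\qquad \iota=\sqrt{\log(1/\delta)}\quad\text{for }\delta\in(0,1/2].
\]
The output of one neuron is $\varphi(\theta)=(c\sigma(v\cdot\bar x^m))_m\in\CH$. Its Jacobian is $s(\theta):\R^{d+2}\to\CH$, and its Taylor remainder is $\CR(\theta,z)=\varphi(\theta+z)-\varphi(\theta)-s(\theta)z$. For $a\in\CH$ put $g_a(v)=\frac1M\sum_m a_m\sigma(v\cdot\bar x^m)$. Then
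\begin{equation}\label{eq:sh}
s(\theta)^*a=\begin{pmatrix}g_a\\ c\nabla g_a\end{pmatrix},\qquad
h_\theta[a]:=\nabla^2_\theta\ip{a}{\varphi(\theta)}=\begin{pmatrix}0&\nabla g_a^\top\\ \nabla g_a&c\nabla^2g_a\end{pmatrix}.
\end{equation}
In this notation $B^*=\int ss^*\,d\mu_0$. We exclude the trivial case $B^*=0$.

\section{Time-uniform convergence analysis of Newton's method}\label{sec:main}

We first describe the finite network and its mean-field limit by one recursion. We then state the results on the limit, on the approximation error, and on the finite network itself.

\subsection{Assumptions}\label{sec:ass}

The first assumption is in force throughout.

\begin{assumption}[NN and data]\label{ass:basic}\leavevmode
\begin{enumerate}[label=A\arabic*,itemsep=0pt]
\item The activation $\sigma$ is twice differentiable, and $\sigma,\sigma',\sigma''$ are bounded.
\item Under $\mu_0$, $c$ is independent of $v$, $\E c=0$, and $|c|\le C_c$ for some $C_c\ge1$.
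\item The data satisfy $|x^m|\le C_x$ and $|y^m|\le C_y$.
\end{enumerate}
\end{assumption}

These conditions are among those of \cite{RSS}. The others made there (non-polynomial $\sigma$, full support of $v$, non-collinear inputs) serve to ensure $\lambda>0$. We work with $\lambda\ge0$ directly.

Let $\Theta_b=\{\theta:|c|\le b\}$. Fix $L\ge1$, depending only on $\sigma$ and $C_x$, such that for all $m$ and $b\ge1$
\begin{equation}\label{eq:L}
|\bar x^m|,\ |\sigma|,\ |\sigma'||\bar x^m|\le L,\qquad |\varphi_m|,\ |\nabla\varphi_m|,\ \|\nabla^2\varphi_m\|\le Lb\quad\text{on }\Theta_b.
\end{equation}
Put $Y=C_y+LC_c$.

The second assumption is needed only for the mean-field results. Suppose that $\sigma$ has limits $\sigma_\pm$ at $\pm\infty$. For $S>0$ define
\[
\psi(S)=\sup_{|t|\ge S}\big(|\sigma'(t)|+|\sigma(t)-\sigma_{\operatorname{sgn}t}|\big),\qquad
\Omega_S=\{\theta:\min_m|v\cdot\bar x^m|\ge S+1\}.
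\]
A neuron in $\Omega_S$ is saturated on every input. Its features are close to $\sigma_\infty(v)=(\sigma_{\operatorname{sgn}(v\cdot\bar x^m)})_m$. Set
\[
p(S)=\min_{\|a\|=1}\int_{\Omega_S}\ip{a}{\sigma_\infty(v)}^2\,d\mu_0 .
\]

\begin{assumption}[Saturation]\label{ass:sat}
For some $S>0$, the number $p=p(S)$ is positive and $2400\,L^4Y^2\psi(S)\le p^2$.
\end{assumption}

In words, the activation flattens faster than the tail of the initialization decays.

\begin{lemma}\label{lem:ex}
Let the inputs be pairwise distinct. Assumption~\ref{ass:sat} holds for every label bound $C_y$ in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\sigma$ is $\tanh$ or the logistic function, and $v$ has a density at least $C^{-1}\exp(-C|v|^\zeta)$ with $0<\zeta<1$. This includes Student-$t$ weights of any scale and any number of degrees of freedom.
\item $\sigma=\operatorname{erf}$, and the same density bound holds with $0<\zeta<2$. This includes Laplace weights.
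\item $\sigma'$ has compact support, $\sigma_+\ne\sigma_-$, and $v$ has full support.
\end{enumerate}
It also holds for $\tanh$ or the logistic function with $v\sim\mathcal N(0,\varsigma^2I)$ and $\varsigma\ge C\log(2+C_y)$, where $C$ depends on the inputs, $L$ and $C_c$.
\end{lemma}

\subsection{Evolution of the neuron distribution during training}\label{sec:evol}

Starting from a probability measure $\nu_0$ on $\Theta_{C_c}$, define
\begin{equation}\label{eq:run}
\begin{aligned}
\rho_k&=\eps y-\textstyle\int\varphi\,d\nu_k,&\gamma_k&=\max\{\gamma,\kappa\|\rho_k\|\},&\pi_k&=\rho_k/\gamma_k,\\
P_k(\theta)&=(I-h_\theta[\pi_k])^{-1},&Q_k&=\textstyle\int sP_ks^*\,d\nu_k,&u_k&=(\gamma_k+Q_k)^{-1}\rho_k,\\
z_k(\theta)&=P_k(\theta)s(\theta)^*u_k,&\nu_{k+1}&=(\mathrm{id}+\alpha z_k)_\#\nu_k.
\end{aligned}
\end{equation}
If $\rho_k=0$, set $\pi_k=u_k=0$. We call this sequence the \emph{run} from $\nu_0$. That the inverses exist is part of each theorem below.

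The run from $\nu_0=\frac1N\sum_i\delta_{\theta_0^i}$ is Newton's method. Indeed, in this case $\rho_k=\eps r_k$. After multiplication by $N^{2\beta-1}$, the $i$th block row of \eqref{eq:newton} reads
\[
\big(\gamma_k-h_{\theta_k^i}[\rho_k]\big)z_k^i+s(\theta_k^i)^*\frac1N\sum_js(\theta_k^j)z_k^j=s(\theta_k^i)^*\rho_k.
\]
If $\gamma_k>0$ and all $P_k(\theta_k^i)$ are positive definite, then so is this system. Substitution shows that its solution is $z_k^i=z_k(\theta_k^i)$. This is the push-through formula of \cite{RSS} in rescaled form.

Every run satisfies
\begin{equation}\label{eq:res}
\rho_{k+1}=(I-\alpha\CB_k)\rho_k-R_k,\qquad \CB_k=Q_k(\gamma_k+Q_k)^{-1},\qquad R_k=\int\CR(\theta,\alpha z_k(\theta))\,d\nu_k .
\end{equation}
We write $B_k=\int ss^*\,d\nu_k$ for its NTK at step $k$.

\begin{remark}[Main ideas of the proofs]
Under \eqref{eq:rule}, the remainder $R_k$ cancels at most half of the decrease guaranteed by the linear term in \eqref{eq:res}. This needs no small parameter. As long as $B_k$ stays nondegenerate, the total motion of the neurons is therefore bounded in terms of $\|\rho_0\|$, whatever the number of steps. For $\beta<1$ this motion is small, which in turn keeps $B_k$ nondegenerate. For $\beta=1$ it need not be small. There we show that the hidden weights of saturated neurons barely move, even though $P_k$ couples the two layers. These neurons alone keep $B_k$ nondegenerate.
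\end{remark}

\subsection{Global convergence in the mean-field limit}\label{sec:limit}

Bars denote the run from $\bar\nu_0=\mu_0$, and $\bar f_k=\eps^{-1}\int\varphi\,d\bar\nu_k$ is its output. This deterministic recursion depends on $N$ only through $\eps$. For $\beta=1$ it does not depend on $N$ at all.

\begin{theorem}[Zero loss in the mean-field limit]\label{thm:mflimit}
Let Assumption~\ref{ass:sat} hold. Let $\beta\in(1/2,1]$, $\gamma\ge0$, $\alpha\in(0,1]$ and $\kappa\ge240L^3Y/p$. Then the run from $\mu_0$ is defined for all $k$, and with $\ell=p/5$,
\[
\|y-\bar f_k\|\le\Big(1-\frac{\alpha\ell}{4(\bar\gamma_0+\ell)}\Big)^k\|y\|.
\]
\end{theorem}

In cases (i)--(iii) of Lemma~\ref{lem:ex}, one initialization law serves for all labels, however large. Convergence of the recursion is a conclusion here and is not assumed.

\subsection{Convergence of the finite-width NN to its limit, uniformly in time}\label{sec:approx}

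For $\beta<1$ we allow every step size $0<\alpha<2/\|\CB^*\|$, a range that contains the one in \cite{RSS}. Define the margin
\[
\omega=1\quad\text{if }\alpha\le1,\qquad \omega=\min\{1/\alpha,\ 1-\tfrac\alpha2\|\CB^*\|\}\quad\text{if }\alpha>1.
\]

\begin{theorem}[NNTK limit]\label{thm:main}
Let $\beta\in(1/2,1)$, $\gamma\ge0$ and $K\in\{1,2,\dots\}\cup\{\infty\}$. Suppose that $\tau=\min\{(1+\alpha K)/\gamma,1/\lambda\}$ is finite, that $0<\alpha<2/\|\CB^*\|$, and that $\kappa\ge4L(C_c+2L)/\omega^2$. There is a constant $C$, depending only on $L,C_c,C_y,\kappa$ and, if $\alpha>1$, on $\omega$ and $\|B^*\|$, with the following property. If
\begin{equation}\label{eq:width}
N^{\beta-1/2}\ge\iota\qquad\text{and}\qquad N^{1-\beta}\ge C(1+\tau),
\end{equation}
then the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
\sup_{k\le K}\|f_k^N-f_k^*\|\le C\Big(\frac{\iota}{N^{\beta-1/2}}+\frac{\tau}{N^{1-\beta}}\Big).
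\]
If $\gamma\ge CN^{\beta-1}$, then $\gamma_k=\gamma$ for all $k\le K$.
\item Suppose also that $K=\infty$, $\gamma\ge CN^{\beta-1}$, $\sigma''$ is Lipschitz and $\E c^3=0$. Then
\[
\sup_{k\ge0}\|f_k^N-f_k^*\|\le C'\Big(\frac{\iota}{N^{\beta-1/2}}+\frac1{N^{2(1-\beta)}}\Big),
\]
where $C'$ may depend in addition on $\gamma$, $\lambda$ and the Lipschitz constant of $\sigma''$.
\end{enumerate}
\end{theorem}

By the last statement in (a), the theorem applies to the constant-regularization algorithm of \cite{RSS}. For finite $K$ it implies a bound of the form \eqref{eq:old}. Since $\lambda>0$ under the assumptions of \cite{RSS}, it also applies there with $K=\infty$.

Condition \eqref{eq:width} deteriorates as $\beta\to1$. Comparison with $\bar f_k$ avoids this and removes the second error term. Let $\bar\theta_0^i=\theta_0^i$ and $\bar\theta_{k+1}^i=\bar\theta_k^i+\alpha\bar z_k(\bar\theta_k^i)$. For each $k$, these particles are i.i.d.\ with law $\bar\nu_k$.

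\begin{theorem}[Mean-field approximation]\label{thm:mf}
In the setting of Theorem~\ref{thm:mflimit}, let $\sigma''$ be Lipschitz and $N\ge C_0L^4\iota^2/p^2$, where $C_0$ is an absolute constant. With probability at least $1-\delta$,
\[
\sup_{k\ge0}\|f_k^N-\bar f_k\|\le\frac{C\iota}{N^{\beta-1/2}},\qquad
\sup_{k\ge0}\max_{i\le N}|\theta_k^i-\bar\theta_k^i|\le\frac{C\iota}{\sqrt N}.
\]
Here $C$ depends only on $\sigma,C_x,C_y,C_c,p$ and $\kappa$. If $\gamma\ge\kappa Y$, then $\gamma_k=\gamma$ for all $k$ on the same event.
\end{theorem}

Each rate for the outputs is already attained at $k=0$ or $k=1$.

\begin{proposition}[Optimality]\label{prop:sharp}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Unless $\varphi=0$ $\mu_0$-a.s., $N^{\beta-1/2}f_0^N$ converges in law to a nonzero Gaussian vector, whereas $f_0^*=\bar f_0=0$.
\item Let $\sigma=1-\cos$, $M=d=1$, $x^1=y^1=1$, $\E c^3\ne0$ and $v\sim\mathcal N(0,\varsigma^2I/2)$. Take $\alpha=1$ and $\gamma=\lambda$, so that $\tau=1/\lambda$. For $\beta\in(3/4,1)$, the quantity $N^{1-\beta}\|f_1^N-f_1^*\|$ converges in probability to a number $A_\varsigma$. As $\varsigma\to0$, we have $\tau\to\infty$ and $A_\varsigma/\tau\to3|\E c^3|/(4\E c^2)$.
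\item Let $\sigma=\tanh$, let the inputs be distinct, and let $y\ne0$ and $\gamma>0$. Let $c$ be uniform on $[-1,1]$ and let $v$ have a positive density. For $\beta\in(5/6,1)$ and all but at most two $\alpha\in(0,1]$, the vector $N^{2(1-\beta)}(f_1^N-f_1^*)$ converges in probability to a nonzero limit.
\end{enumerate}
\end{proposition}

\subsection{Convergence of Newton's method at fixed width as $k\to\infty$}\label{sec:fixed}

The bound on $\|r_K\|$ in \cite[Theorem~10]{RSS} contains the error \eqref{eq:old}, so it tends to zero only if the width grows with $K$. The next result has no such term.

\begin{theorem}\label{thm:fixed}
Assume the hypotheses of Theorem~\ref{thm:main}(a) with $K=\infty$ and put $\ell=\lambda/4$, or assume those of Theorem~\ref{thm:mf} and put $\ell=p/5$. With probability at least $1-\delta$, the matrix in \eqref{eq:newton} is positive definite whenever $r_k\ne0$, the parameters converge to a point of zero loss, and
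\[
\|r_{k+1}\|\le\Big(1-\frac{\omega\alpha\ell}{4(\gamma_k+\ell)}\Big)\|r_k\|\qquad\text{for all }k\ge0.
\]
If $\alpha=1$, then also
\[
\|r_{k+1}\|\le\frac{\gamma}{\gamma+\ell}\|r_k\|+\frac{2\kappa}{\ell N^{1-\beta}}\|r_k\|^2\qquad\text{for all }k\ge0.
\]
\end{theorem}

For $\gamma=0$ and $\alpha=1$ the convergence is thus global and eventually quadratic, in the mean-field scaling as well. In the setting of Theorem~\ref{thm:main} it is quadratic from the first step:
\[
\|r_k\|\le\|r_0\|\Big(\frac{8\kappa\|r_0\|}{\lambda N^{1-\beta}}\Big)^{2^k-1}.
\]
The case $k=1$ is a finite-width form of the one-step convergence derived formally in \cite[Remark~6]{RSS}.

\section{Conclusions and limitations}\label{sec:concl}

The NNTK recursion describes the entire Newton trajectory of a wide shallow NN, and we have determined the order of its error. Under saturation, a nonlinear recursion does the same up to and including the mean-field scaling. In both cases a network of fixed width reaches zero loss.

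\paragraph{Limitations.}
We treat training outputs, one hidden layer, bounded activations and exact full-batch steps. Setting $\gamma=0$ in \eqref{eq:rule} still leaves a vanishing regularization, so the undamped method is not covered. The mean-field results need Assumption~\ref{ass:sat}. In particular, we do not settle $\tanh$ with Gaussian weights of fixed variance and arbitrary labels at $\beta=1$. The number $p$ may be very small, and we do not claim that the dependence on $p$ is optimal.

\appendix
\section{Proof details for the results in Section~\ref{sec:main}}\label{app}

Within each proof, $C$ may change from line to line and has the dependence allowed in the statement being proved.

\subsection{Auxiliary technical results}

By \eqref{eq:L}, the map $s$ is $Lb$-Lipschitz on $\Theta_b$. For $\theta,\theta+z\in\Theta_b$ we have
\[
\|s(\theta)\|\le Lb,\qquad \|h_\theta[a]\|\le Lb\|a\|,\qquad \|\CR(\theta,z)\|\le\tfrac12Lb|z|^2 .
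\]
We write $\|z_k\|$ for the norm of $z_k$ in $L^2(\nu_k)$.

\subsubsection{Concentration}

We use McDiarmid's inequality \cite{McD}. If a function $F$ of $N$ independent variables changes by at most $A/N$ when one variable is altered, then $F\le\E F+A\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$.

Let $X_i$ be i.i.d.\ in a Hilbert space with $\|X_i\|\le A$. Orthogonality gives $\E\|\frac1N\sum_iX_i-\E X_1\|\le A/\sqrt N$. Hence, for an absolute constant $C$,
\begin{equation}\label{eq:conc}
\Big\|\frac1N\sum_iX_i-\E X_1\Big\|\le\frac{CA\iota}{\sqrt N}\quad\text{with probability at least }1-\delta/3.
\end{equation}
We apply this to vectors, kernels and $3$-tensors, viewed as elements of $\CH^{\otimes j}$. The norm there is the root mean square of the entries, and it dominates the operator norm. Entrywise bounds therefore give estimates free of $M$ and $d$.

\subsubsection{One Newton step}

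\begin{lemma}\label{lem:step}
Let $\omega\in(0,1]$, $0<\alpha\le1/\omega$, $b\ge1$, $\kappa\ge4Lb/\omega^2$ and $\nu_k(\Theta_b)=1$.
\begin{enumerate}[label=(\roman*)]
\item On $\Theta_b$ we have $\frac45\preceq P_k\preceq1+\frac\omega3$. With $\chi(v)=\max_m|\sigma'(v\cdot\bar x^m)|$, the step $z_k=(z_c,z_v)$ satisfies
\[
|z_k|\le2Lb\|u_k\|,\qquad|z_c|\le2L\|u_k\|,\qquad|z_v|\le2Lb\,\chi(v)\|u_k\|.
\]
\item Let $\ell\ge0$ with $\gamma+\ell>0$, and suppose that
\begin{equation}\label{eq:H}
Q_k\succeq\ell,\qquad\alpha\|\CB_k\|\le2-\omega .
\end{equation}
Then $\alpha\|u_k\|\le t_k:=\alpha\|\rho_k\|/(\gamma_k+\ell)$. If also $\nu_{k+1}(\Theta_b)=1$, then $\Delta_k=\|\rho_k\|-\|\rho_{k+1}\|$ satisfies
\begin{equation}\label{eq:descent}
\Delta_k\ge\frac{\omega\ell}{4}t_k\ge0,\qquad\alpha\|z_k\|^2\le\frac{8\|\rho_k\|\Delta_k}{\omega(\gamma_k+\ell)} .
\end{equation}
If moreover $\alpha=1$ and $\ell>0$, then
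\begin{equation}\label{eq:quad}
\|\rho_{k+1}\|\le\frac\gamma{\gamma+\ell}\|\rho_k\|+\frac{2\kappa}\ell\|\rho_k\|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\rho_k\ne0$. We omit the index $k$ except in $\gamma_k$.

(i) Since $\|\pi\|\le1/\kappa$, we have $\|h_\theta[\pi]\|\le\omega/4$. This gives the bounds on $P$, and $|z|\le\frac43Lb\|u\|$. By \eqref{eq:sh}, the equation $z=s^*u+h_\theta[\pi]z$ reads
\[
z_c=g_u+\nabla g_\pi\cdot z_v,\qquad z_v=c\nabla g_u+z_c\nabla g_\pi+c\nabla^2g_\pi\,z_v .
\]
As $|\nabla g_\pi|\le L/\kappa\le1/(4b)$, the first equation gives $|z_c|\le\frac43L\|u\|$. In the second, use $|\nabla g_u|\le L\chi\|u\|$, $|\nabla g_\pi|\le\chi/4$ and $\|c\nabla^2g_\pi\|\le1/4$. We obtain
\[
|z_v|\le\tfrac43(Lb+\tfrac13L)\chi\|u\|\le2Lb\chi\|u\|.
\]

(ii) The bound on $u$ is immediate. Put $E=\ip{\rho}{\CB\rho}$. Diagonalizing $Q$ and using $P^2\preceq2P$ gives
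\begin{equation}\label{eq:E}
E\ge\frac{\ell\|\rho\|^2}{\gamma_k+\ell},\qquad\|z\|^2\le2\ip{u}{Qu}\le\frac{2E}{\gamma_k+\ell}.
\end{equation}
By \eqref{eq:H}, $\|(I-\alpha\CB)\rho\|^2\le\|\rho\|^2-\alpha\omega E$, and so
\[
\|(I-\alpha\CB)\rho\|\le\|\rho\|-\frac{\alpha\omega E}{2\|\rho\|}.
\]
Since $\gamma_k\ge\kappa\|\rho\|$ and $\alpha Lb/\kappa\le\omega/4$,
\[
\|R\|\le\frac{\alpha^2Lb}{2}\|z\|^2\le\frac{\alpha^2LbE}{\gamma_k+\ell}\le\frac{\alpha\omega E}{4\|\rho\|}.
\]
Thus \eqref{eq:res} gives $\Delta\ge\alpha\omega E/(4\|\rho\|)$, and \eqref{eq:descent} follows from \eqref{eq:E}.

For \eqref{eq:quad}, note that $\|I-\CB\|\le\gamma_k/(\gamma_k+\ell)\le\gamma/(\gamma+\ell)+\kappa\|\rho\|/\ell$ and $\|R\|\le LbE/\ell\le\kappa\|\rho\|^2/\ell$.
\end{proof}

\subsubsection{A priori bounds along a run}

Fix $\omega\in(0,1]$, $0<\alpha\le1/\omega$, $\ell\ge0$, $1\le K\le\infty$ and $T<\infty$. Suppose that the minimum below is finite and that
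\begin{equation}\label{eq:T}
T_0:=\min\Big\{\frac{\alpha K}\gamma,\frac4{\omega\ell}\Big\}\|\rho_0\|\le T,\qquad b:=C_c+2LT,\qquad\kappa\ge\frac{4Lb}{\omega^2}.
\end{equation}
Call an integer $k\le K$ \emph{good} if $\nu_0,\dots,\nu_k$ are defined and concentrated on $\Theta_b$, and \eqref{eq:H} holds at all steps $j<k$. Put
\[
\Lambda_k=\sum_{j<k}t_j,\qquad\Pi_k=\sum_{j<k}\alpha\|z_j\|.
\]

\begin{lemma}\label{lem:trap}
If $k$ is good, then $\|\rho_0\|\ge\dots\ge\|\rho_k\|$ and
\begin{equation}\label{eq:apriori}
\Lambda_k\le T_0,\qquad\Pi_k^2\le\frac{8T_0\|\rho_0\|}\omega,\qquad\sum_{j<k}\alpha\|z_j\|^2\le\frac{8\|\rho_0\|^2}{\omega(\gamma+\ell)} .
\end{equation}
If \eqref{eq:H} holds at every good $k<K$, then every $k\le K$ is good.
\end{lemma}

\begin{proof}
Let $k$ be good, so that \eqref{eq:descent} holds for $j<k$. This gives monotonicity and the last bound in \eqref{eq:apriori}. It also gives
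\[
\Lambda_k\le\frac{\alpha k}\gamma\|\rho_0\|\quad\text{if }\gamma>0,\qquad\Lambda_k\le\frac4{\omega\ell}(\|\rho_0\|-\|\rho_k\|)\quad\text{if }\ell>0 .
\]
Hence $\Lambda_k\le T_0$. By \eqref{eq:descent}, $(\alpha\|z_j\|)^2\le8t_j\Delta_j/\omega$, and the Cauchy--Schwarz inequality yields the bound on $\Pi_k$.

Now let $k<K$ be good and satisfy \eqref{eq:H}. We have $t_k\le\alpha\|\rho_0\|/\gamma$ if $\gamma>0$, and $t_k\le\|\rho_k\|/(\omega\ell)$ if $\ell>0$. Adding these to the last display gives $\Lambda_{k+1}\le T_0$. By Lemma~\ref{lem:step}(i), $|c|\le C_c+2L\Lambda_{k+1}\le b$ holds $\nu_{k+1}$-a.s. So $k+1$ is good. Since $0$ is good, induction completes the proof.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:ex} and Theorem~\ref{thm:mflimit}}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
Choose $w$ such that the numbers $w\cdot x^m$ are distinct. They cut the line into $M+1$ open intervals. Placing $-\eta$ in each interval in turn gives vectors $v^0,\dots,v^M$. The consecutive differences of the $\sigma_\infty(v^j)$ are the $M$ coordinate vectors multiplied by $\pm(\sigma_+-\sigma_-)$. Hence the $\sigma_\infty(v^j)$ span $\CH$.

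Rescale so that $|v^j\cdot\bar x^m|\ge2+L$ for all $j,m$, and let $U_j$ be the unit ball around $v^j$. For $S\ge1$ and $v\in SU_j$, we have $|v\cdot\bar x^m|\ge2S\ge S+1$ and $\sigma_\infty(v)=\sigma_\infty(v^j)$. Therefore
\[
p(S)\ge C^{-1}\min_j\mu_0(v\in SU_j).
\]
The density bound gives $p(S)\ge C^{-1}\exp(-CS^\zeta)$. We have $\psi(S)\le Ce^{-S}$ in case (i) and $\psi(S)\le Ce^{-S^2}$ in case (ii), so $\psi(S)/p(S)^2\to0$. In case (iii), $\psi(S)=0<p(S)$ for large $S$. In the Gaussian case take $S=\varsigma\ge1$. Then $p(S)$ is bounded below independently of $\varsigma$, and $\psi(S)\le Ce^{-\varsigma}$.
\end{proof}

The next lemma applies both to the limit and to the finite network.

\begin{lemma}\label{lem:anchor}
In the setting of Theorem~\ref{thm:mflimit}, let $\nu_0$ be a probability measure on $\Theta_{C_c}$ such that
\begin{equation}\label{eq:anchor}
\int_{\Omega_S}\ip{a}{\sigma_\infty(v)}^2\,d\nu_0\ge p/2\qquad\text{whenever }\|a\|=1.
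\end{equation}
Then every $k$ is good for $\omega=1$, $\ell=p/5$, $K=\infty$ and $T=20Y/p$.
\end{lemma}

\begin{proof}
We have $\|\rho_0\|\le Y$, so $T_0\le T$. Since $p\le L^2$ and $C_c\le Y$, we have $b\le3L^2T$ and $4Lb\le240L^3Y/p\le\kappa$. Thus \eqref{eq:T} holds. The second part of \eqref{eq:H} is automatic for $\alpha\le1$. By Lemma~\ref{lem:trap}, it remains to show $Q_k\succeq p/5$ for good $k$.

Write $\psi=\psi(S)$, and follow a neuron $(c_j,v_j)$ that starts in $\Omega_S$. We claim that for $j\le k$ and all $m$,
\[
|(v_j-v_0)\cdot\bar x^m|\le2L^2b\psi\Lambda_j\le6L^4T^2\psi\le1 .
\]
The last two inequalities follow from $\Lambda_j\le T$ and Assumption~\ref{ass:sat}. The first is trivial for $j=0$. If it holds at $j<k$, then $|v_j\cdot\bar x^m|\ge S$ for all $m$, so $\chi(v_j)\le\psi$. Lemma~\ref{lem:step}(i) then gives it at $j+1$.

Consequently $v_k\cdot\bar x^m$ has its initial sign and modulus at least $S$. For $\|a\|=1$ this implies $|g_a(v_k)-\ip{a}{\sigma_\infty(v_0)}|\le\psi$. By \eqref{eq:sh} and \eqref{eq:anchor},
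\[
\ip{a}{B_ka}^{1/2}\ge\Big(\int_{\Omega_S}g_a(v_k)^2\,d\nu_0\Big)^{1/2}\ge\sqrt{p/2}-\psi\ge\frac{\sqrt p}2,
\]
because $\psi\le p^2/(2400L^4)\le\sqrt p/5$. Hence $Q_k\succeq\frac45B_k\succeq p/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mflimit}]
Apply Lemma~\ref{lem:anchor} to $\mu_0$. Then iterate the first inequality in \eqref{eq:descent}, using $\bar\gamma_k\le\bar\gamma_0$, $\bar\rho_k=\eps(y-\bar f_k)$ and $\bar f_0=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{Step 1: The high-probability event.}
Define the trilinear form
\[
\CT_\nu(a,a',a'')=\int(s^*a')\cdot h_\theta[a](s^*a'')\,d\nu .
\]
By \eqref{eq:sh}, its integrand is the sum of a term linear in $c$ and a term cubic in $c$. Assumption A2 therefore gives
\begin{equation}\label{eq:tensor}
\CT_{\mu_0}(a,a',a'')=\E[c^3]\;\E\big[\nabla g_{a'}^\top\,\nabla^2g_a\,\nabla g_{a''}\big].
\end{equation}
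Let $\nu_0$ be the empirical measure. By \eqref{eq:conc} and \eqref{eq:width}, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\|f_0^N\|\le C\iota N^{1/2-\beta}\le C,\qquad\|B_0-B^*\|+\|\CT_{\nu_0}-\CT_{\mu_0}\|\le C\iota N^{-1/2}\le C\eps .
\end{equation}
We work on this event, where $\|\rho_0\|\le C\eps$. By choosing the constant in \eqref{eq:width} large, we may take $(1+\tau)\eps$ to be as small as needed.

\textit{Step 2: Every $k\le K$ is good.}
Put $\ell=\lambda/4$ if $\tau=1/\lambda$, and $\ell=0$ otherwise. Then $1/(\gamma+\ell)\le4\tau$ and $T_0\le C\tau\eps$. So \eqref{eq:T} holds with $T=1$.

Equip $(\R^{d+2})^N$ with the inner product $\frac1N\sum_iz^i\cdot z'^i$, and let $J_kz=\frac1N\sum_is(\theta_k^i)z^i$. Then $B_k=J_kJ_k^*$ and $Q_ku_k=J_kz_k$. For good $k$, Lemma~\ref{lem:trap} and the Lipschitz bound on $s$ give
\begin{equation}\label{eq:lazy}
\Lambda_k\le C\tau\eps,\qquad\|J_k-J_0\|\le Lb\,\Pi_k\le C\sqrt\tau\,\eps,\qquad\sum_{j<k}\alpha\|z_j\|^2\le C\tau\eps^2 .
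\end{equation}
If $\tau=1/\lambda$, then $\|B_0-B^*\|\le C\tau\eps\lambda$ and $\|J_k-J_0\|\le C\tau\eps\sqrt\lambda$. It follows that $B_k\succeq\lambda/2$ and $Q_k\succeq\ell$. If $\ell=0$, then $Q_k\succeq\ell$ is trivial.

The second part of \eqref{eq:H} needs proof only for $\alpha>1$. We have $\|B_k\|\le\|B^*\|+C(1+\tau)\eps$, so Lemma~\ref{lem:step}(i) gives $\|Q_k\|\le(1+\omega/2)\|B^*\|$. On $t>0$, the function $t/(\gamma+t)$ is nondecreasing and its ratio to $t$ is nonincreasing. As $\gamma_k\ge\gamma$,
\[
\alpha\|\CB_k\|\le(1+\omega/2)\,\alpha\|\CB^*\|\le(1+\omega/2)(2-2\omega)\le2-\omega .
\]
By Lemma~\ref{lem:trap}, every $k\le K$ is good. Since $\|\rho_k\|\le C\eps$, the statement about $\gamma_k$ in (a) follows.

\textit{Step 3: Comparison with the frozen empirical kernel.}
Let
\[
\CA=B_0(\gamma+B_0)^{-1},\qquad\Gamma=I-\CA,\qquad G_0=I-\alpha\CA .
\]
The arguments of Step 2 also give $\|\Gamma\|\le\gamma/(\gamma+\ell)$ and $\alpha\|\CA\|\le2-\omega$. Hence $G_0^2\preceq I-\alpha\omega\CA$. In particular $\|G_0\|\le1$, and telescoping gives
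\begin{equation}\label{eq:tele}
\sum_{j\ge0}\alpha\CA G_0^{2j}\preceq1/\omega .
\end{equation}
From $\rho_k=(\gamma_k+Q_k)u_k$ we get $(\CB_k-\CA)\rho_k=\Gamma(Q_k-B_0)u_k-(\gamma_k-\gamma)\CA u_k$. Thus \eqref{eq:res} becomes
\begin{equation}\label{eq:frozen}
\rho_{k+1}=G_0\rho_k-\alpha\Gamma(Q_k-B_0)u_k+\alpha(\gamma_k-\gamma)\CA u_k-R_k .
\end{equation}
Split $(Q_k-B_0)u_k=(J_k-J_0)z_k+J_0\tilde z_k$, where
\[
\tilde z_k=z_k-J_0^*u_k=\big(h_{\theta_k^i}[\pi_k]z_k^i\big)_i+(J_k-J_0)^*u_k .
\]
Then $\rho_{k+1}=G_0\rho_k-\alpha\Gamma J_0\tilde z_k+F_k$, with
\[
F_k=-\alpha\Gamma(J_k-J_0)z_k+\alpha(\gamma_k-\gamma)\CA u_k-R_k .
\]
Since $0\le\gamma_j-\gamma\le\kappa\|\rho_0\|$, \eqref{eq:lazy} yields
\[
\sum_{j<k}\|F_j\|\le C\Pi_k^2+\kappa\|\rho_0\|\Lambda_k\le C\tau\eps^2 .
\]
We sum the remaining terms in mean square. Since $\gamma\|\pi_j\|\le\|\rho_0\|$, we have
\[
\gamma\|\tilde z_j\|\le C\eps\|z_j\|+C\sqrt\tau\,\eps\,\gamma\|u_j\|.
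\]
Also $\sum_{j<k}\alpha\gamma\|u_j\|^2\le\|\rho_0\|\Lambda_k\le C\tau\eps^2$. Let $\|a\|=1$. The Cauchy--Schwarz inequality, the identity $\Gamma^2B_0=\gamma\Gamma\CA$ and \eqref{eq:tele} give
\begin{align*}
\Big\langle a,\sum_{j<k}\alpha G_0^{k-1-j}\Gamma J_0\tilde z_j\Big\rangle^2
&\le\Big(\sum_{j\ge0}\alpha\ip{a}{\Gamma^2B_0G_0^{2j}a}\Big)\sum_{j<k}\alpha\|\tilde z_j\|^2
\le\frac{\gamma^2}{\omega(\gamma+\ell)}\sum_{j<k}\alpha\|\tilde z_j\|^2\\
&\le C\tau\eps^2\sum_{j<k}\alpha\big(\|z_j\|^2+\gamma\|u_j\|^2\big)\le C\tau^2\eps^4 .
\end{align*}
Unrolling the recursion and dividing by $\eps$, we obtain
\begin{equation}\label{eq:step3}
\|r_k-G_0^kr_0\|\le C\tau\eps\qquad\text{for all }k\le K.
\end{equation}

\textit{Step 4: Proof of (a).}
Let $G=I-\alpha\CB^*$. As for $G_0$, we have $G^2\preceq I-\alpha\omega\CB^*$, so $\|G\|\le1-\frac{\alpha\omega\lambda}{2(\gamma+\lambda)}$. The resolvent identity gives $G-G_0=\alpha\Gamma(B_0-B^*)(\gamma+B^*)^{-1}$. Hence, for $k\le K$,
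\begin{equation}\label{eq:GG}
\|G^k-G_0^k\|\le\frac{\alpha\|B_0-B^*\|}{\gamma+\lambda}\sum_{j<k}\|G\|^j\le\frac{C\tau\iota}{\sqrt N}\le C\tau\eps .
\end{equation}
Since $y-f_k^*=G^ky$ and $r_0=y-f_0^N$,
\begin{equation}\label{eq:decomp}
f_k^N-f_k^*=G^kf_0^N+(G^k-G_0^k)r_0+(G_0^kr_0-r_k).
\end{equation}
Now (a) follows from \eqref{eq:event}, \eqref{eq:step3} and \eqref{eq:GG}.

\textit{Step 5: Proof of (b).}
Implied constants now have the dependence allowed for $C'$ and are uniform in $k$. We have $\gamma_k=\gamma$, $\|\pi_k\|=O(\eps)$ and $\sum_kt_k=O(\eps)$. By Lemma~\ref{lem:step}(i), every neuron stays within $O(\eps)$ of its initial position. The integrand of $\CT$ is Lipschitz on $\Theta_b$, and $\CT_{\mu_0}=0$ by \eqref{eq:tensor}. With \eqref{eq:event}, this gives $\|\CT_{\nu_k}\|=O(\eps)$.

Uniformly over the neurons, we have
\[
P_k=I+h_\theta[\pi_k]+O(\eps^2),\qquad \alpha z_k=\alpha s^*u_k+O(\eps t_k)=O(t_k).
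\]
For $\|a\|=1$ we also have $s(\theta+\alpha z_k)^*a=s(\theta)^*a+\alpha h_\theta[a]z_k+O(t_k^2)$. Inserting these expansions gives
\begin{align*}
\ip{a}{(Q_k-B_k)a}&=\CT_{\nu_k}(\pi_k,a,a)+O(\eps^2)=O(\eps^2),\\
\ip{a}{(B_{k+1}-B_k)a}&=2\alpha\CT_{\nu_k}(a,a,u_k)+O(\eps t_k)=O(\eps t_k),\\
\ip{a}{R_k}&=\tfrac12\alpha^2\CT_{\nu_k}(a,u_k,u_k)+O(\eps t_k^2)=O(\eps^2t_k).
\end{align*}
The first two lines imply $\|Q_k-B_0\|=O(\eps^2)$. Therefore \eqref{eq:frozen} reads $\rho_{k+1}=G_0\rho_k+O(\eps^2t_k)$. Summing improves \eqref{eq:step3} to $\|r_k-G_0^kr_0\|=O(\eps^2)$. Insert this and the bound $C\tau\iota/\sqrt N$ from \eqref{eq:GG} into \eqref{eq:decomp} to obtain (b). \qed

\subsection{Proof of Theorem~\ref{thm:mf}}

\textit{Step 1: Both runs decay.}
By \eqref{eq:conc} and the width condition, the empirical measure satisfies \eqref{eq:anchor} with probability at least $1-\delta/3$. On this event Lemma~\ref{lem:anchor} applies to both runs. Then $\gamma_k$ and $\bar\gamma_k$ lie between $\gamma$ and $\max\{\gamma,\kappa Y\}$, which proves the last claim of the theorem. Put
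\[
\vartheta=\frac\alpha{\gamma+\ell}\le\frac1\ell,\qquad c_*=\frac{\ell^2}{4(\ell+\kappa Y)},\qquad q_k=\vartheta Y(1-c_*\vartheta)^k .
\]
Then $\sum_kq_k=Y/c_*$. By \eqref{eq:descent} and $Q_k\succeq\ell$, both runs satisfy
\begin{equation}\label{eq:q}
\alpha\|u_k\|\le\vartheta\|\rho_k\|\le q_k,\qquad\|u_k\|\le\|\rho_k\|/\ell,\qquad\|I-\alpha\CB_k\|\le1-c_*\vartheta .
\end{equation}

\textit{Step 2: Sampling errors.}
Let $\hat Q_k$ and $\hat R_k$ be defined like $\bar Q_k$ and $\bar R_k$, with the same integrands but with $\frac1N\sum_i\delta_{\bar\theta_k^i}$ in place of $\bar\nu_k$. Set
\[
\xi_k=q_k\|\hat Q_k-\bar Q_k\|+\|\hat R_k-\bar R_k\|,\qquad Z=\|\rho_0-\bar\rho_0\|+\sum_{k\ge0}\xi_k .
\]
The variable $Z$ is a function of the initial neurons and is defined for every initialization. Each term of $\xi_k$ is the norm of a centered i.i.d.\ average whose summands have Hilbert norm at most $Cq_k$. Since $\sum_kq_k\le C$, we have $\E Z\le C/\sqrt N$, and altering one initial neuron changes $Z$ by at most $C/N$. By McDiarmid's inequality, $Z\le C\iota/\sqrt N$ with probability at least $1-\delta/2$.

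\textit{Step 3: Stability of one step.}
Let
\[
D_k=\max_i|\theta_k^i-\bar\theta_k^i|,\qquad e_k=\|\rho_k-\bar\rho_k\|,\qquad \varpi_k=\|\pi_k-\bar\pi_k\|.
\]
The map $\rho\mapsto\pi$ is not Lipschitz uniformly in $\gamma$, but a weighted bound suffices. We have $|\gamma_k-\bar\gamma_k|\le\kappa e_k$ and $\bar\gamma_k(\pi_k-\bar\pi_k)=(\bar\gamma_k-\gamma_k)\pi_k+\rho_k-\bar\rho_k$. Therefore
\begin{equation}\label{eq:pi}
\kappa\|\bar\rho_k\|\varpi_k\le\bar\gamma_k\varpi_k\le2e_k .
\end{equation}
Since $\sigma''$ is Lipschitz, the resolvent identity gives
\begin{equation}\label{eq:PQ}
\|P_k(\theta_k^i)-\bar P_k(\bar\theta_k^i)\|\le C(D_k+\varpi_k),\qquad\|Q_k-\bar Q_k\|\le C(D_k+\varpi_k)+\|\hat Q_k-\bar Q_k\| .
\end{equation}
We use the two identities
\begin{align*}
u_k-\bar u_k&=(\gamma_k+Q_k)^{-1}\big[\rho_k-\bar\rho_k-(\gamma_k-\bar\gamma_k+Q_k-\bar Q_k)\bar u_k\big],\\
(\CB_k-\bar\CB_k)\bar\rho_k&=(\gamma_k+Q_k)^{-1}\big[\bar\gamma_k(Q_k-\bar Q_k)+(\bar\gamma_k-\gamma_k)\bar Q_k\big]\bar u_k .
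\end{align*}
In the first, $\varpi_k$ enters through $\varpi_k\|\bar u_k\|\le Ce_k$. By \eqref{eq:q}--\eqref{eq:PQ}, we obtain $\alpha\|u_k-\bar u_k\|\le C(\vartheta e_k+q_kD_k+\xi_k)$. Using also $\alpha\|\bar u_k\|\varpi_k\le C\vartheta e_k$, we deduce
\begin{equation}\label{eq:zz}
\max_i\alpha|z_k(\theta_k^i)-\bar z_k(\bar\theta_k^i)|\le C(\vartheta e_k+q_kD_k+\xi_k).
\end{equation}
In the second identity, $\varpi_k$ enters through $\bar\gamma_k\varpi_k\le2e_k$. As $\bar\gamma_k/(\gamma_k+\ell)\le C$ and $\alpha\|\bar u_k\|\le q_k$,
\begin{equation}\label{eq:BB}
\alpha\|(\CB_k-\bar\CB_k)\bar\rho_k\|\le C\big(q_k(D_k+e_k)+\xi_k\big).
\end{equation}
Finally, $\CR(\theta,z)=\int_0^1(1-t)D^2\varphi(\theta+tz)[z,z]\,dt$. For segments in $\Theta_b$ this gives
\[
\|\CR(\theta,z)-\CR(\bar\theta,\bar z)\|\le C(|z|+|\bar z|)|z-\bar z|+C|\bar z|^2(|\theta-\bar\theta|+|z-\bar z|).
\]
The increments of both runs have size at most $Cq_k\le C$. Hence \eqref{eq:zz} implies
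\begin{equation}\label{eq:RR}
\|R_k-\bar R_k\|\le C\big(q_k(D_k+e_k)+\xi_k\big).
\end{equation}

\textit{Step 4: Conclusion.}
Subtract the two versions of \eqref{eq:res} and use \eqref{eq:q} and \eqref{eq:zz}--\eqref{eq:RR}. For some constant $C_1$,
\begin{align*}
D_{k+1}&\le D_k+C_1(\vartheta e_k+q_kD_k+\xi_k),\\
e_{k+1}&\le(1-c_*\vartheta)e_k+C_1\big(q_k(D_k+e_k)+\xi_k\big).
\end{align*}
Let $V_k=D_k+(1+C_1/c_*)e_k$. The contraction in the second line absorbs the term $C_1\vartheta e_k$ in the first, so
\[
V_{k+1}\le(1+Cq_k)V_k+C\xi_k .
\]
Since $D_0=0$ and $\sum_kq_k\le C$, we get $\sup_kV_k\le CZ\le C\iota/\sqrt N$. The theorem follows because $\|f_k^N-\bar f_k\|=e_k/\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Part (i) is the central limit theorem.

For (ii) and (iii), $\gamma>0$ is fixed and every derivative of $\sigma$ is bounded. Given a probability measure $\nu$ on $\Theta_{C_c}$ and a small vector $\rho$, form $Q,u,z$ as in \eqref{eq:run} with $\gamma_k=\gamma$. None of them depends on $\alpha$. Let $\Psi_\nu(\rho)=\int[\varphi(\theta+\alpha z)-\varphi(\theta)]\,d\nu$. Taylor's formula and the Neumann series give, uniformly in $\nu$,
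\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_\nu(\rho)&=\alpha\big(\rho-\gamma(\gamma+Q)^{-1}\rho\big)+\frac{\alpha^2}2\int D^2\varphi[z,z]\,d\nu+\frac{\alpha^3}6\int D^3\varphi[z,z,z]\,d\nu+O(\|\rho\|^4),\\
Q&=\sum_{j=0}^2\gamma^{-j}\int s\,h_\theta[\rho]^j s^*\,d\nu+O(\|\rho\|^3).
\end{aligned}
\end{equation}
Thus $\Psi_\nu=\Psi_\nu^1+\Psi_\nu^2+\Psi_\nu^3+O(\|\rho\|^4)$, where $\Psi^j_\nu$ is a homogeneous polynomial of degree $j$ in $\rho$. Its coefficients are polynomials in the entries of $(\gamma+\int ss^*d\nu)^{-1}$ and in finitely many $\nu$-integrals of bounded functions. For the empirical measure $\nu_0$, they therefore differ by $O_P(N^{-1/2})$ from those of $\Psi^j:=\Psi^j_{\mu_0}$.

With probability tending to one, $\gamma_0=\gamma$ and $f_1^N=f_0^N+\eps^{-1}\Psi_{\nu_0}(\eps r_0)$. Since $r_0=y+O_P(N^{1/2-\beta})$ and $\Psi^1(y)=f_1^*$,
\begin{equation}\label{eq:exp}
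f_1^N-f_1^*=\eps\Psi^2(y)+\eps^2\Psi^3(y)+O_P(N^{1/2-\beta}+\eps^3).
\end{equation}

(ii) Here $N^{1/2-\beta}=o(\eps)$, and $B^*=\lambda$ and $\CT=\CT_{\mu_0}$ are scalars. By \eqref{eq:Psi},
\[
\Psi^2(1)=\frac{(\alpha+\alpha^2/2)\CT}{(\gamma+\lambda)^2},\qquad\text{so}\qquad A_\varsigma=\frac{3|\CT|}{8\lambda^2}.
\]
The preactivation has law $\mathcal N(0,\varsigma^2)$, and $|\bar x^1|^2=2$. Hence $\lambda=2\varsigma^2\E c^2+O(\varsigma^4)$ and, by \eqref{eq:tensor}, $\CT=4\varsigma^2\E c^3+O(\varsigma^4)$. The claim follows.

(iii) Here $N^{1/2-\beta}=o(\eps^2)$ and $\CT_{\mu_0}=0$. So the term $j=1$ of $Q$ vanishes for $\nu=\mu_0$, and $\Psi^2=0$. By \eqref{eq:exp} it suffices to show $\Psi^3(y)\ne0$.

By \eqref{eq:Psi}, $\ip{y}{\Psi^3(y)}/\alpha$ is a polynomial in $\alpha$ of degree at most two. With $\hat y=(\gamma+B^*)^{-1}y$, its constant term is
\[
\frac1\gamma\int\big|h_\theta[y]\,s(\theta)^*\hat y\big|^2\,d\mu_0 .
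\]
Suppose this vanishes. The $v$-component of the vector in the integrand is $g_{\hat y}\nabla g_y+c^2\nabla^2g_y\nabla g_{\hat y}$. By continuity it vanishes on $[-1,1]\times\R^{d+1}$, and setting $c=0$ gives $g_{\hat y}\nabla g_y\equiv0$. By analyticity and $g_y(0)=0$, either $g_{\hat y}\equiv0$ or $g_y\equiv0$.

However, $g_a\equiv0$ forces $a=0$. Indeed, the vectors $v^j$ from the proof of Lemma~\ref{lem:ex} satisfy $\ip{a}{\sigma_\infty(v^j)}=\lim_{t\to\infty}g_a(tv^j)=0$, and the $\sigma_\infty(v^j)$ span $\CH$. This contradicts $y\ne0$. The polynomial is therefore nonzero and has at most two roots. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

With probability at least $1-\delta$, every $k$ is good. This was shown in Step 2 of the proof of Theorem~\ref{thm:main} and in Step 1 of the proof of Theorem~\ref{thm:mf}, respectively. Positive definiteness follows from Lemma~\ref{lem:step}(i) and Section~\ref{sec:evol}. The two inequalities are \eqref{eq:descent} and \eqref{eq:quad} with $\rho_k=\eps r_k$. Since $\gamma_k\le\gamma_0$, the first gives $r_k\to0$ geometrically. Finally, $\sum_k\alpha|z_k^i|\le2LbT$ for every $i$. So the parameters converge, and their limit has zero loss by continuity. \qed

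\end{document}
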